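# The Price of Accuracy in Subexponential Approximation for Group-Fair Euclidean $k$-Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group-fair $k$-center, every cluster must contain each color in a prescribed range of proportions. Kar, Roy and Sahu recently gave a $(1+\varepsilon)$-approximation in $\mathbb R^d$ that relaxes these ranges by a constant factor and runs in time $(k/\varepsilon)^{O(k^{1-1/d}/\varepsilon)}n^{O(1)}$. Without fairness, the factor $1/\varepsilon$ in this exponent is not needed. We ask which power of $1/\varepsilon$ fairness really costs.

In the plane, the answer is $1/\sqrt\varepsilon$. We obtain the same guarantee in time $2^{\tilde O(\sqrt{k/\varepsilon})}n^{O(1)}$, and show that the exponent is optimal up to logarithmic factors under the Exponential Time Hypothesis. In dimension $d\ge3$, we improve $1/\varepsilon$ to $\varepsilon^{-1/2-1/(2d)}$ and prove that $\varepsilon^{-1/2}$ is necessary. The lower bounds hold for a constant number of colors and every constant relaxation of fairness.

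## 1 Introduction

The $k$-center problem asks for a partition of a point set into at most $k$ clusters whose largest radius is as small as possible. In its group-fair version, the points have colors, and the share of each color in each cluster must lie between given bounds. The model goes back to Chierichetti et al. [CKLV17] and was generalized by Bercea et al. [BGK+19] and Bera et al. [BCFN19].

In general metrics, Goyal and Jaiswal [GJ23] gave a fixed-parameter $2$-approximation for the fair problem. Fixed dimension allows much more. For ordinary Euclidean $k$-center, Agarwal and Procopiuc [AP02] obtained a $(1+\varepsilon)$-approximation in time $O(n\log k)+(k/\varepsilon)^{O(k^{1-1/d})}$. Nearly matching lower bounds are due to Chitnis and Saurabh [CS22] for discrete centers and to Blank et al. [BBC+26] for continuous centers.

The closest earlier work is that of Kar, Roy and Sahu [KRS26]. They handle group fairness, with a multiplicative relaxation, in time $(k/\varepsilon)^{O(k^{1-1/d}/\varepsilon)}n^{O(1)}$. Their extra factor $1/\varepsilon$ has a geometric source. Fair clusters may overlap, up to $\Theta(\varepsilon^{-d})$ candidate balls can share a point, and a sphere separator pays the $d$-th root of this number. As a result, their bound improves on trying all sets of centers only when $k\gg\varepsilon^{-d}$. The lower bounds above do not say whether any of this loss is necessary.

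### 1.1 Our Contributions

We show that a square root of the loss is necessary, and that in the plane nothing more is. A *$(1+\varepsilon,\lambda)$-approximation* returns at most $k$ clusters that meet the fairness bounds up to a factor $\lambda$, with radius at most $1+\varepsilon$ times the exactly fair optimum. This is the guarantee of [KRS26].

**Theorem 1.1.** *Fix $d\ge2$, the number $c$ of colors, and $\lambda>1$. For $0<\varepsilon\le1/2$, there is a deterministic $(1+\varepsilon,\lambda)$-approximation with running time $(k/\varepsilon)^{O(E)}n^{O(1)}$, where*
$$E=\sqrt{(k/\varepsilon)\log(1/\varepsilon)}\quad\text{if }d=2,\qquad E=k^{1-1/d}\,\varepsilon^{-\frac12-\frac1{2d}}\quad\text{if }d\ge3.$$

**Theorem 1.2.** *Assume the Exponential Time Hypothesis. For every $d\ge2$ there are $c,\gamma,\varepsilon_0>0$ such that the following hold for $c$ colors in $\mathbb R^d$ and every constant $\lambda\ge1$.*

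1. *For every fixed $\varepsilon\le\varepsilon_0$, no $(1+\varepsilon,\lambda)$-approximation runs in time $2^{\gamma k^{1-1/d}/\sqrt\varepsilon}\,n^{O(1)}$.*
2. *If $\varepsilon$ is part of the input, none runs in time $2^{\tilde O(k^{1-1/d}\varepsilon^{-1/2+\nu})}n^{O(1)}$, for any constant $\nu>0$.*

Up to logarithmic factors, the multiplier of $k^{1-1/d}$ in the exponent is therefore as follows.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| No fairness [AP02] | $1$ | $1$ |
| Fair, previous algorithm [KRS26] | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Fair, our algorithm | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2-1/(2d)}$ |
| Fair, our lower bound | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

For $d\ge3$, a gap of $\varepsilon^{-1/(2d)}$ remains.

**Organization of the Paper.** Section 2 fixes notation and Section 3 explains the ideas. Sections 4, 5 and 6 give the algorithm, its correctness and its running time. Section 7 proves the lower bound, and Section 8 lists open questions.

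## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $B(a,r)$ for the closed Euclidean ball. Hidden constants may depend on $c$, $d$ and $\lambda$. The notation $\tilde O$ also hides powers of $\log(k/\varepsilon)$. Several points may share a *location*.

**Definition 2.1 (Group-Fair Euclidean $k$-Center).** The input consists of $n$ points in $\mathbb R^d$, each with a color in $[c]$, bounds $0\le\alpha_i\le\beta_i\le1$, and an integer $k$. A nonempty cluster is *$\lambda$-fair* if, for every $i$, its proportion of color $i$ lies in $[\alpha_i/\lambda,\lambda\beta_i]$. Centers may be placed anywhere. We denote by $R^\star$ the least radius of a partition into at most $k$ clusters that are $1$-fair.

**Basic Properties.** We use three known facts. The first is immediate.

**Property 1.** If every color count of a $1$-fair cluster changes by a factor in $[\lambda^{-1/2},\lambda^{1/2}]$, the result is $\lambda$-fair.

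**Property 2** [IPZ01, JS99]. Under the Exponential Time Hypothesis (ETH), there is $\gamma_0>0$ such that Vertex Cover on $m$-vertex graphs of maximum degree three cannot be solved in time $O(2^{\gamma_0m})$.

**Property 3** [BA91]. Every permutation of a product of $d$ finite sets is a composition of $2d-1$ permutations, each of which changes only one coordinate. They can be found in polynomial time.

## 3 Technical Overview

Both theorems concern the amount of information that a fair clustering can carry across a unit region. If this amount is $b$, the exponent is about $k^{1-1/d}b^{1/d}$.

**Splitting Phase.** We cut the optimal centers by a hyperplane and guess which *points* are served from each side. The two point sets are then independent instances, so no center remains active across the cut. The task is to describe the split briefly. Where few centers are near the cut, we list them with their color counts. Where there are many, we first reassign the points.

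**Relays and Thresholds.** In any dimension, all assignments in a unit region can be routed through $O(\varepsilon^{-(d+1)/2})$ fixed relay points. It suffices to record the traffic at each relay. In the plane we do better. An exchange argument sorts the points along circles centered on the cutting line, after which about $1/\varepsilon$ thresholds determine the split.

**Lower Bound.** We stack $\Theta(\varepsilon^{-d/2})$ almost coincident layers of a Vertex Cover instance, with geometrically decreasing cluster sizes. The danger is that one large cluster absorbs many light layers. To prevent this, we give each edge a color that every cluster needs, and place the heavy supplies of this color just out of reach of the light copies of the edge.

## 4 Algorithm

We aim for radius $(1+O(\varepsilon))R^\star$ and assume $\varepsilon\le1/30$. Rescaling $\varepsilon$ gives the stated ratio. Put $b=\varepsilon^{-1}\log(1/\varepsilon)$ if $d=2$ and $b=\varepsilon^{-(d+1)/2}$ otherwise, so that $E=k^{1-1/d}b^{1/d}$.

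**Guessing the Radius and Gridding.** As in [KRS26], we test $R^\star=0$ directly. Otherwise $R^\star$ is the enclosing radius of at most $d+1$ input points. We try these radii in increasing order, scale the current guess to $1$, and stop at the first success.

Move each point by at most $\varepsilon$ to a grid of spacing $\varepsilon/\sqrt d$. For the correct guess, $O(k\varepsilon^{-d})$ locations are occupied, and we reject any guess that exceeds this bound. Let $F$ be the set of grid points within distance $2$ of an occupied location. Then $|F|=(k/\varepsilon)^{O(1)}$. For the correct guess, there is a $1$-fair solution of radius $r_0=1+2\varepsilon$ whose centers form a multiset in $F$.

**Separating the Centers.** A *cell* is a half-open unit cube of the integer grid. For a multiset $A$ of centers and a cell $W$, let $\ell_W$ count the centers within distance $2$ of $W$.

A *cut* of $A$ is an axis-parallel hyperplane $H$, together with a partition of $A$ into *left* and *right* centers that lie in the corresponding closed halfspaces. Its *cost* is
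$$\sum_{W:\ \operatorname{dist}(W,H)\le2}\min\{\ell_W,b\}.$$
The hyperplane $x_i=h$ is *admissible* if $h$ is a coordinate of a point of $F$, or an integer within $6$ of such a coordinate. Set
$$\rho=1-\frac1{4d},\qquad D=1+\lceil\log_{1/\rho}k\rceil,\qquad \bar j=j\bmod D.$$
The next lemma is a routine weighted separator argument. Discounting dense regions is an idea also used in [BBK+20].

**Lemma 4.1.** *Every multiset of at most $k$ centers in $F$ has a binary partition tree of depth $2D$ with at most one center in each leaf. A node at depth $j$ either passes all its centers to one child, or is divided by an admissible cut of cost $O(\rho^{\bar j/2}E)$.*

*Proof.* Give a cell containing $\ell$ centers of the current node the weight $\min\{\ell,b\}$, and let $w$ be the total weight. The cost of a cut is at most a constant times the weight within distance $O(1)$ of $H$.

At depths below $D$, we cut a node only if $w>2b$. For each axis $i$, let $l_i$ be the largest integer such that $\{x_i<l_i\}$ has weight less than $w/(4d)$. Let $h_i$ be the smallest integer such that the same holds for $\{x_i\ge h_i\}$. The box $\prod_i[l_i,h_i)$ has weight greater than $w/2$, so it has more than $w/(2b)>1$ cells. Hence, for some $i$,
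$$h_i-l_i\ge\max\{2,(w/2b)^{1/d}\}.$$

Each integer hyperplane strictly between $l_i$ and $h_i$ leaves weight at most $\rho w$ on either side. By averaging, one of them has cost $O(w^{1-1/d}b^{1/d})$. If it is farther than $6$ from all centers, slide it in unit steps until the nearest center is at a distance in $(5,6]$. It is then admissible and has cost zero. A node cut at depth $j$ has $w\le\rho^jk$, which gives the claimed cost.

From depth $D$ on, every node has weight at most $2b$. Cut each node with $\ell\ge2$ centers at a median of the first coordinate. Each child has at most $\lceil\ell/2\rceil\le\rho\ell$ centers. The cost is $O(\min\{\ell,b\})=O(\ell^{1-1/d}b^{1/d})$, and $\ell\le\rho^{\bar j}k$. ∎

**Relays.** A sideways displacement of $\sqrt\eta$ changes a unit distance by only $O(\eta)$. This is familiar from polytope approximation [Dud74], and it gives the following lemma.

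**Lemma 4.2.** *For $0<\eta\le1$ there is an explicit set $Z_\eta\subset\mathbb R^d$, with $O(\eta^{-(d+1)/2})$ points in each cell, such that any two points at distance at most $1$ lie in $B(z,(1+\eta)/2)$ for some $z\in Z_\eta$.*

*Proof.* Let $\eta'$ be a small constant multiple of $\eta$. Let $Z_\eta$ be the union of $d$ grids, where the $i$-th has spacing $\eta'$ in coordinate $i$ and $\sqrt{\eta'}$ in the others.

Write the two points as $m\pm w$ with $\|w\|\le1/2$, and choose $i$ maximizing $|w_i|$. Round all coordinates of $m$ other than the $i$-th to the $i$-th grid. Move by at most $d\sqrt{\eta'}$ along axis $i$ to restore the equation $\langle z-m,w\rangle=0$, and then round coordinate $i$. The resulting point $z$ has $\|z-m\|^2=O(\eta')$ and $|\langle z-m,w\rangle|\le\eta'$. Thus $\|z-(m\pm w)\|^2\le1/4+O(\eta')$. ∎

**Thresholds in the Plane.** For $d=2$, relays would need $\eta^{-3/2}$ numbers per cell. The next lemma reduces this to nearly $\eta^{-1}$.

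**Lemma 4.3.** *Let $Q$ be a multiset in an axis-parallel unit square, let $H$ be an axis-parallel line, and let $0<\eta\le1/2$. Suppose $Q$ is assigned with radius $1$ to the left and right centers of a cut along $H$.*

*Then $Q$ can be reassigned with radius $1+3\eta$, with every center keeping its number of points, so that the following holds. Outside a set of $O(\eta^{-1}\log(1/\eta))$ marked locations, all points at a location go to the same side. This side is computable in polynomial time from $Q$, $H$, $\eta$ and the marked set.*

*Proof.* Let $H$ be the line $x=0$. Points with $|x|>1$ are necessarily served from their own side. We treat the points with $0\le x\le1$. Those with $-1\le x<0$ are treated separately, with the two sides exchanged.

*A relaxed distance condition.* Let $f(x)=\sqrt{1-x^2}$ and $g(x)=\eta\lceil f(x)/\eta\rceil+\eta$. On $[0,1]$, the function $g$ is nonincreasing and $f+\eta\le g\le f+2\eta$. For $p=(x,y)$, let $\bar y$ be $y$ rounded to a multiple of $\eta$, and put $h^\pm(p)=\bar y\pm g(x)$.

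For a center $a=(a_1,a_2)$, put $\omega_a(x)=f(x-a_1)-f(x)$. Say that $a$ *admits* $p$ if $|x-a_1|\le1$ and
$$h^-(p)-\omega_a(x)\ \le\ a_2\ \le\ h^+(p)+\omega_a(x).\tag{1}$$
Condition (1) says that $|\bar y-a_2|\le f(x-a_1)+g(x)-f(x)$. So $a$ admits every point within distance $1$, and only points within distance $1+3\eta$. Since $f$ is concave, $\omega_a$ is nonincreasing for a left center and nondecreasing for a right center.

*Bands.* The *zone* of $p$ is $\lfloor\log_2(g(x)/\eta)\rfloor$. A *lower band* consists of the locations with a given zone and a given value of $h^-$. An *upper band* is defined in the same way using $h^+$. The values $h^\pm$ are multiples of $\eta$ in an interval of length $O(1)$, so there are $O(\eta^{-1}\log(1/\eta))$ bands.

Rank the locations by increasing $x$, breaking ties by a fixed rule. Consider all assignments to admitting centers in which every center keeps its number of points. Choose one that minimizes the total rank of the points served from the left.

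*Claim.* If both bands of $p$ contain a later location with a left-served point, then no point at $p$ is served from the right.

Suppose that a right center $a$ serves a point at $p=(x,y)$. Assume $a_2\le\bar y$; the other case is symmetric and uses the upper band. Let $p'=(x',y')$ be a later location in the lower band of $p$, with a point served by a left center $a'$. We show that the two points can be exchanged.

We have $h^-(p)=h^-(p')$, $h^+(p)\ge h^+(p')$ and $0\le x-a'_1\le x'-a'_1\le1$. Also $\omega_{a'}(x)\ge\omega_{a'}(x')$. Hence $a'$ admits $p$.

Next, $0\le a_1\le x+1$ gives $x'-a_1\in[x'-x-1,\,x']\subseteq[-1,1]$. The first inequality of (1) holds for $a$ and $p'$ because $\omega_a(x')\ge\omega_a(x)$. For the second, concavity gives
$$f(x'-a_1)\ \ge\ \min\{f(x'),\,f(1-(x'-x))\}\ \ge\ \min\{f(x'),\,f(x)-f(x')\}.$$
The last step compares the decrease of $f$ on $[x,x']$ with its decrease on the interval of the same length ending at $1$. Therefore
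$$2g(x')+\omega_a(x')\ \ge\ \min\{2g(x'),\ f(x)+2\eta\}\ \ge\ g(x),$$
where $2g(x')\ge g(x)$ holds because $p$ and $p'$ have the same zone. It follows that
$$a_2\le\bar y=h^-(p')+g(x)\le h^+(p')+\omega_a(x').$$
So $a$ admits $p'$. The exchange lowers the total rank, which proves the claim.

*Marking.* In each band, mark the last location with a left-served point, if there is one. Consider an unmarked location. If both its bands contain a later marked location, all its points go left, by the claim. Otherwise all its points go right, since a left-served point would have caused it to be marked. ∎

**Describing a Split.** Put $\eta_j=\varepsilon/(1+\bar j)^2$ and $r_{j+1}=(1+3\eta_j)r_j$. Since $\sum_{j<2D}\eta_j\le4\varepsilon$, we have $r_{2D}\le(1+2\varepsilon)e^{12\varepsilon}\le2$.

Following [KRS26], we round counts geometrically. Choose $\sigma=\Theta(1/(kD))$ with $k\sigma<1$ and $(1\pm k\sigma)^{2D}\in[\lambda^{-1/2},\lambda^{1/2}]$. Let $\mathcal N$ consist of $0$ and the numbers $\lceil(1+\sigma)^i\rceil\le n$. Every integer $0\le m\le n$ has a *rounding* $\bar m\in\mathcal N$ with $\bar m\le m\le(1+\sigma)\bar m$.

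A *depth-$j$ description* consists of an admissible hyperplane $H$ and at most
$$E_j=\big\lceil C(1+\bar j)^{d+1}\rho^{\bar j/2}E\big\rceil$$
records, where $C$ is a large constant. A record names an occupied cell, a color, a side and a number $\bar m\in\mathcal N$. It is of one of two kinds.

- A *ball record* also names a ball that meets the cell. The ball is either $B(a,r_j)$ with $a\in F$, or $B(z,(1+\eta_j)r_j/2)$ with $z\in r_jZ_{\eta_j}$.
- A *mark record*, used only for $d=2$, also names an occupied location in the cell.

A description splits a point set $Q$ as follows. Points in cells farther than $2$ from $H$ go to the side on which they lie. Every other cell is decoded separately for each color.

- If there are ball records, compute an integral flow that assigns each point to a record whose ball contains it, with each record receiving between $\bar m$ and $(1+\sigma)\bar m$ points. Each point goes to the side of its record.
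- Otherwise, for $d=2$, each mark record sends $\bar m$ points of its location to its side and the rest to the other side. Unmarked locations follow the rule of Lemma 4.3, with unit length $r_j$ and $\eta=\eta_j$.

Descriptions that cannot be decoded are discarded.

> **Algorithm 1: $\mathrm{Sol}(Q,j)$**
> 1. If $Q=\emptyset$, return the empty clustering.
> 2. If $j=2D$, return the single cluster $Q$ if it is $\lambda$-fair and lies in $B(a,r_{2D})$ for some $a\in F$, and fail if it does not.
> 3. List the split $(Q,\emptyset)$ and all splits given by depth-$j$ descriptions.
> 4. For each listed split $(Q_1,Q_2)$, run $\mathrm{Sol}(Q_1,j+1)$ and $\mathrm{Sol}(Q_2,j+1)$.
> 5. Among the splits for which both calls succeed, return a union with the fewest clusters. Fail if there is none.

A radius guess succeeds if $\mathrm{Sol}(P,0)$ returns at most $k$ clusters, where $P$ is the gridded input.

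## 5 Correctness

We first show that some description follows any given solution through one cut.

**Lemma 5.1.** *Suppose $Q\subseteq P$ is assigned with radius $r_j$ to at most $k$ centers in $F$. Consider an admissible cut of these centers whose cost obeys the bound of Lemma 4.1 for depth $j$. Then some depth-$j$ description produces a split $(Q_1,Q_2)$ such that $Q_1$ can be assigned to the left centers and $Q_2$ to the right centers with radius $r_{j+1}$. Every color count of every center changes by a factor in $[1-k\sigma,1+k\sigma]$.*

*Proof.* Since $r_j\le2$, points in cells farther than $2$ from $H$ are already served from their own side. Fix any other cell $W$ and a color, and consider only the points of that color in $W$.

*Case 1: $\ell_W\le b$.* For each center $a$ serving these points, record $B(a,r_j)$, its side and its rounded count. The given assignment shows that the flow is feasible. Whichever flow is found, each count changes by at most a $\sigma$-fraction.

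*Case 2: $\ell_W>b$ and $d\ge3$.* By Lemma 4.2, each point lies together with its center in a relay ball of diameter $(1+\eta_j)r_j$. Group the points by this ball and by the side of their center. There are $O(\eta_j^{-(d+1)/2})$ groups. Record each with its rounded size.

Again the flow is feasible. It replaces a group of $m$ points by $m'$ points of the same ball, with $|m'-m|\le\sigma m$. Every center of the group is within $r_{j+1}$ of all these points. Give each center its old number of points, and let the center with the largest share absorb the difference. That share is at least $m/k$, so it changes by at most a $k\sigma$-fraction.

*Case 3: $\ell_W>b$ and $d=2$.* Reassign the points by Lemma 4.3. At each marked location, record a side that receives at most half of the points, together with its rounded count. If the true count is $m$, decoding moves at most $\sigma m$ points to the other side. On each side, some center holds at least $m/k$ points of this location, and we let it absorb the change.

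In every case we use $O((1+\bar j)^{d+1}\min\{\ell_W,b\})$ records. Summing over cells and colors gives at most $E_j$ records. The relative error bounds are preserved when the contributions to a center are added. ∎

**Lemma 5.2.** *The algorithm returns at most $k$ clusters that are $\lambda$-fair and have radius $(1+O(\varepsilon))R^\star$.*

*Proof.* Every returned cluster has passed the test in Step 2. After the gridding is undone, its radius is at most $r_{2D}+\varepsilon=1+O(\varepsilon)$ times the guess. It remains to show that the guess $R^\star$ succeeds.

Take the $1$-fair solution of radius $r_0$ and the tree of Lemma 4.1 for its centers. Descend the tree, using Lemma 5.1 at each cut and the trivial split elsewhere. Each leaf receives either no points or one cluster of radius at most $r_{2D}$. The color counts of this cluster have changed by factors between $(1-k\sigma)^{2D}$ and $(1+k\sigma)^{2D}$. By Property 1 it passes the test. ∎

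## 6 Runtime Analysis

**Number of Descriptions.** A record or an admissible hyperplane can be chosen in at most $\Gamma=(k/\varepsilon)^{O(1)}\log(2n)$ ways. A call at depth $j$ therefore makes $\Gamma^{O(E_j)}$ recursive calls, with polynomial work for each.

**Total Time.** The series $\sum_j(1+j)^{d+1}\rho^{j/2}$ converges and $D=O(E)$. Hence $\sum_{j<2D}E_j=O(E)$, and one guess takes time $\Gamma^{O(E)}n^{O(1)}$. As in [KRS26], the logarithm is absorbed by the bound $(\log 2n)^{O(E)}\le n\cdot(2E)^{O(E)}$. Since $E=(k/\varepsilon)^{O(1)}$ and there are $O(n^{d+1})$ guesses, the total is $(k/\varepsilon)^{O(E)}n^{O(1)}$. This proves Theorem 1.1.

## 7 Lower Bound

We reduce from Vertex Cover. The geometric constants in this section depend only on $d$, and $\varepsilon$ is sufficiently small.

**The Frame.** Tile $\mathbb R^d$ by equal cubes. A *frame* is a periodic graph $\Sigma$ of maximum degree three with the following shape. Each cube holds a cycle. From the cycle, $2d$ paths called *arms* lead to the facets, where they share an end vertex with the arms of the neighboring cubes. Each arm divides at one place into two *strands*, which then rejoin.

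We let the drawing of the frame depend on a parameter $\xi=(t,y)\in\mathbb R\times\mathbb R^{d-2}$. For $d=2$ there is no $y$.

**Lemma 7.1.** *There is $\kappa>0$ such that, for every integer $K$, some frame has the following properties. The two strands of each arm have lengths of different parity, and each cycle has $K$ consecutive edges with no arm attached. Moreover, there is a periodic family of smooth maps $a(\xi),p_e(\xi)\in\mathbb R^d$, defined near $\xi=0$ for all vertices $a$ and edges $e$. For each end $a$ of $e$, writing $u_{e,a}=p_e-a$, we have:*

- *(F1) $\|u_{e,a}(\xi)\|=1$ for all $\xi$.*
- *(F2) $p_e(t,y)=p_e(t,0)+J_ey$, where $J_e$ is a linear isometric embedding whose image is orthogonal to all values of $u_{e,a}$ and $\partial_tp_e$.*
- *(F3) At $\xi=0$, we have $\|\partial_tp_e\|<1$ and $\langle\partial_tp_e,u_{e,a}\rangle>\kappa$.*
- *(F4) At $\xi=0$, the vertices have distinct positions, and $p_e$ is at distance greater than $1$ from every vertex that is not an end of $e$.*

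*Proof.* *The drawing.* Let $\Pi$ be the plane spanned by $(\cos(\pi i/d))_{i\in[d]}$ and $(\sin(\pi i/d))_{i\in[d]}$. It meets $[-1,1]^d$ in a regular $2d$-gon, whose side midpoints lie in the relative interiors of the $2d$ facets.

Draw one cycle and its arms inside this polygon, using smooth curves without crossings. At each branch point, let the three curves leave at angles $0$ and $\pm45^\circ$ to a common direction. Let each arm end at the midpoint of its side, at an angle of $45^\circ$ to that side. Extend the drawing to $\mathbb R^d$ by repeated reflection in the facets. Everything defined below is extended in the same way.

Fix a small angle $\theta$ and enlarge the drawing. Inscribe in each curve a polygonal path with edge lengths in $[2\cos2\theta,2\cos\theta]$. If the enlargement is large enough, each path can have either parity and more than $K+2$ edges, and each edge is within angle $\theta/10$ of the tangents at its ends. Let $p_e\in\Pi$ be at distance $1$ from both ends of $e$, chosen on the same side along each curve.

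As $\theta$ tends to zero and the enlargement grows, the local picture tends to a line or to a star of distinct rays. On each ray, the vertices are at distances $0,2,4,\dots$ and the points $p_e$ at distances $1,3,5,\dots$. Nonincident pairs on one line or ray have distance at least $3$. For rays with unit directions $w\ne w'$, even $r\ge2$ and odd $r'\ge1$,
$$\|rw-r'w'\|^2=(r-r')^2+rr'\|w-w'\|^2\ge1+2\|w-w'\|^2.$$
So (F4) holds for a value of $\theta$ that does not depend on $K$.

*Dependence on $t$.* Each vertex $a$ has a unit vector $v_a\in\Pi$ with $\langle v_a,u_{e,a}\rangle\ge\sin(\theta/2)$ for all its edges in the cube. Inside a curve, take the normal toward the points $p_e$. At a branch point, take the common direction. At the end of an arm, take a direction along the side.

Move $a$ to $a+tv_a$, and keep $p_e$ in $\Pi$ at distance $1$ from both ends. Differentiating gives $\langle\partial_tp_e,u_{e,a}\rangle=\langle v_a,u_{e,a}\rangle$. The two vectors $u_{e,a}$ of an edge make an angle in $[\pi-4\theta,\pi-2\theta]$, so $\|\partial_tp_e\|=O(1/\theta)$. Rescaling $t$ gives (F3), with $\kappa$ depending only on $\theta$.

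*Dependence on $y$.* Identify $\mathbb R^{d-2}$ with $\Pi^\perp$ and translate everything in the cube by $y$, except for the ends of the arms. For an end $a$ on a facet hyperplane $H$, with edge $e$, let $a(t,y)$ be the nearby point of the line $H\cap(\Pi+y)$ at distance $1$ from $p_e(t,y)$. This point exists and varies smoothly, because $u_{e,a}(0)$ is not perpendicular to the line. It is fixed by the reflection in $H$, so adjacent cubes agree on it. Properties (F1) and (F2) follow. ∎

Fix an integer $L\ge8$ with $4\kappa L>60$, and take the frame for $K=4L+2$. Define the *antipode* $q_{e,a}=2a-p_e$. It is the point opposite to $p_e$ on the unit sphere around $a$.

**Colors.** Give the edges of $\Sigma$ a periodic coloring $\chi$ such that the points $p_e(0)$ of any one color are more than $7$ apart. This takes a constant number $c-1$ of colors, which we call *blue*. The last color is *red*.

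For each vertex $a$ and each blue color $i$ that is absent from its edges, choose a *filler* location in the open unit ball around $a(0)$. Choose it periodically, and at distance greater than $2$ from all points $p_e(0)$ of color $i$. This is possible because at most one such point is within distance $3$ of $a(0)$, and by (F4) it is farther than $1$.

By continuity and periodicity, there is $\tau_0>0$ such that the following hold for all $\xi,\xi'\in[-\tau_0,\tau_0]^{d-1}$ and all small $\varepsilon$.

- (G1) We have $\|\partial_tp_e(\xi)\|\le1$ and $\langle\partial_tp_e(\xi),u_{e,a}(\xi')\rangle\ge\kappa$.
- (G2) The fillers of $a$ lie in $B(a(\xi),1)$.
- (G3) The point $p_e(\xi)$ is farther than $2+12\varepsilon$ from all fillers of color $\chi(e)$, and from all $q_{e',a'}(\xi')$ with $e'\ne e$ and $\chi(e')=\chi(e)$.
- (G4) If a ball of radius $1+6\varepsilon$ contains $p_e(\xi)$ and $q_{e,a}(\xi')$, then its center is closer to $a(0)$ than to any other $a'(0)$.

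By (F1) and (F3), $\langle\partial_ta,u_{e,a}\rangle>0$ at $\xi=0$. After decreasing $\tau_0$, we thus have $\|q_{e,a}(0)-a(t,0)\|<1$ for $-\tau_0\le t<0$. So some $\tau\in(0,\tau_0]$ satisfies:

- (G5) $q_{e,a}(\xi)\in B(a(-i\tau_0/4,0),1)$ for all $\xi\in[0,\tau]^{d-1}$ and $i\in[4]$.

**Levels.** Place a grid in $[0,\tau]^{d-1}$ with spacing $L\varepsilon$ in $t$ and $L\sqrt\varepsilon$ in each coordinate of $y$. Take a Hamiltonian path of this grid along which $t$ never decreases, and divide each of its edges into $L$ equal steps. We obtain parameters $\xi_j=(t_j,y_j)$ for $0\le j\le T$, where $T=\Theta(\varepsilon^{-d/2})$. We may assume $T\le\varepsilon^{-d/2}$. Add four *guard levels* $\xi_{-iK}=(-i\tau_0/4,0)$ for $i\in[4]$.

One step changes either $t$ by $\varepsilon$ or $y$ by $\sqrt\varepsilon$. By (F1), (F2) and (G1),
$$\|p_e(\xi_{j+1})-a(\xi_j)\|\le1+\varepsilon\qquad(0\le j<T).\tag{2}$$
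For levels $i<j$, we have $p_e(\xi_j)-q_{e,a}(\xi_i)=2u_{e,a}(\xi_i)+p_e(\xi_j)-p_e(\xi_i)$. The same properties give
$$\|p_e(\xi_j)-q_{e,a}(\xi_i)\|^2\ge4+4\kappa(t_j-t_i)+\|y_j-y_i\|^2.$$
If $i\ge0$ and $j-i>2L$, the two parameters lie on disjoint grid edges, so they differ by a full spacing in some coordinate. If $i$ is a guard level, then $t_j-t_i\ge\tau_0/4$. In both cases the right side exceeds $4+60\varepsilon$. Hence
$$\|p_e(\xi_j)-q_{e,a}(\xi_i)\|>2+12\varepsilon\qquad(j-i>2L).\tag{3}$$

**Layered Graphs.** A finite graph of maximum degree three is *layered* if it satisfies three conditions.

- Its vertices are pairs $(a,j)$ with $a\in V(\Sigma)$ and $0\le j\le T$.
- Adjacent vertices lie over adjacent vertices of $\Sigma$, at levels differing by at most $1$.
- Distinct vertices over the same $a$ have levels differing by at least $K$.

The next lemma is a flat variant of cube wiring [BBK+20].

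**Lemma 7.2.** *Vertex Cover on a graph $G_0$ of maximum degree three with $m\ge T^d$ vertices reduces in polynomial time to Vertex Cover on a layered graph $G$ with $|V(G)|^{1-1/d}\,T^{1/d}=O(m)$.*

*Proof.* Let $h=\Theta(T)$ be a sufficiently small multiple of $T$, and put $s=\lceil(2m/h)^{1/(d-1)}\rceil\ge h$. Place the vertices of $G_0$ at distinct points of $U=[s]^{d-1}\times[h]$, and do the same for its edges. By König's theorem, the vertex–edge incidences split into three matchings. Extend these to permutations of $U$ and factor them by Property 3.

A permutation that changes only one coordinate can be carried out in $s$ time steps, with every token walking straight to its target. At any time, a point holds at most one token moving in each direction and one that has arrived.

Take time as an additional axis, and unite the trajectories from each vertex to its edges. Each vertex of $G_0$ now has a connected subset of a grid $[O(s)]^d\times[h]$. The sets of adjacent vertices intersect, and each grid point lies in at most $C_0=O(1)$ sets.

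Call the first $d$ directions horizontal. Replace every grid point by a grid cube of constant size containing $C_0$ disjoint connected sets. We require that any two of them are joined by a horizontal edge, and that each is adjacent to every set in each neighboring cube. This is possible in dimension $d+1\ge3$: fix the finitely many contact points far apart, and connect them by disjoint trees. Thus $G_0$ is a minor of $[O(s)]^d\times[\lfloor T/K\rfloor]$, with each of its edges represented by a horizontal edge.

Now take $O(s)^d$ cubes of $\Sigma$, keeping one strand in each arm, and copy them to the levels $0,K,2K,\dots$. Along the $K$ designated edges of each cycle, let the level rise by one per edge. The copies of a cycle then form a helix. Its turns represent the points of a vertical grid line, and the joined arms represent the horizontal edges. This layered graph has $O(Ts^d)$ vertices and contains $G_0$ as a minor.

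Since $G_0$ has maximum degree three, trimming the branch sets gives a subdivision $G$ of $G_0$. The path of each edge contains a whole arm. By switching strands where necessary, we make all these paths odd. Subdividing an edge twice raises the vertex cover number by exactly one, so the two instances are equivalent after adjusting the budget. Finally, $(Ts^d)^{1-1/d}T^{1/d}=Ts^{d-1}=O(m)$. ∎

**The Instance.** Let $G$ be layered, with budget $k_G$. Properly color the vertices of $\Sigma$ with the four guard levels. Over each vertex $a$ used by $G$, add a *guard* vertex at its guard level. Give the guard a loop, and regard the loop as lying over an arbitrary edge of $\Sigma$ at $a$.

Call the result $G^+$, and let $k$ be $k_G$ plus the number of guards. Then $G$ has a vertex cover of size at most $k_G$ if and only if $G^+$ has one of size at most $k$.

Require at least a fraction $\alpha=1/(c+2)$ of each blue color in every cluster, and impose no other bounds. Let $M=\lfloor4\lambda k/\alpha\rfloor+1$ and $\mu_j=M^{T-j}$. Create the following points.

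- Each vertex $(a,j)$ of $G^+$ *owns* $\mu_j$ points of every blue color. For each edge $e$ of $\Sigma$ at $a$, those of color $\chi(e)$ lie at $q_{e,a}(\xi_j)$. The other colors lie at the fillers of $a$.
- Each edge or loop of $G^+$ over $e$ has $\mu_j$ red points at $p_e(\xi_j)$, where $j$ is the largest level of its ends.

**Lemma 7.3.** *If $G^+$ has a vertex cover of size at most $k$, then $R^\star\le1+\varepsilon$.*

*Proof.* For each vertex $(a,j)$ of the cover, open a center at $a(\xi_j)$ and give it the points it owns. The cover contains all guards. Give the points owned by any other vertex over $a$ to the guard over $a$. Give the red points of each edge to one of its ends in the cover.

By (F1), (G2), (G5) and (2), the radius is at most $1+\varepsilon$. Each cluster has equally many points of every blue color, and at most three times that many red points. It is therefore $1$-fair. ∎

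**Lemma 7.4.** *If there is a partition into at most $k$ clusters that are $\lambda$-fair and have radius at most $1+6\varepsilon$, then $G^+$ has a vertex cover of size at most $k$.*

*Proof.* We associate at most one vertex of $G^+$ with each cluster $X$. Let $a$ be a vertex of $\Sigma$ for which $a(0)$ is nearest to the center of $X$, and put $j(X)=T-\log_M|X|$. Choose the vertex $(a,i)$ with $|i-j(X)|<K/2$, if there is one. It is unique because the levels over $a$ are at least $K$ apart. We show that the chosen vertices form a cover.

Consider an edge or loop whose red points lie at $p_e(\xi_j)$. Some cluster $X$ contains at least $\mu_j/k$ of them. By fairness, it contains at least $\alpha\mu_j/(\lambda k)>4\mu_j/M$ points of color $\chi(e)$.

By (G3) and (3), all these points lie at antipodes $q_{e,a}(\xi_i)$, where $a$ is an end of $e$ and $i\ge j-2L$. The antipodes with $i>j$ hold at most $2\sum_{i>j}\mu_i\le4\mu_j/M$ points. So $X$ contains a point at $q_{e,a}(\xi_i)$ owned by a vertex $(a,i)$ with
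$$j-2L\le i\le j.$$
This vertex is an end of our edge. For an ordinary edge, this follows from the separation of the levels over $a$. For a loop, we also use that the guards over the two ends of $e$ have different levels.

By (G4), $a(0)$ is the vertex nearest to the center of $X$. Applying fairness to the color $\chi(e)$ once more gives
$$\mu_{j+1}<\frac{\mu_j}{k}\le|X|\le\frac\lambda\alpha\cdot2\sum_{i'\ge j-2L}\mu_{i'}<\mu_{j-2L-1}.$$
Thus $j-2L-1<j(X)<j+1$, and $|i-j(X)|<2L+1=K/2$. So $(a,i)$ is the vertex chosen for $X$. ∎

*Proof of Theorem 1.2.* Let $G_0$ have $m$ vertices, and let $m^{-2/d^2}\le\varepsilon\le\varepsilon_0$. Then $T^d\le m$, so Lemma 7.2 applies. Since $k\le2|V(G)|$ and $T^{1/d}=\Theta(\varepsilon^{-1/2})$, the instance satisfies
$$k^{1-1/d}/\sqrt\varepsilon=O(m),\qquad n\le m^{O(1)}M^{T+4K}=2^{O(m^{1/d}\log m)}=2^{o(m)}.$$
The constant in the first bound depends only on $d$.

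The frame is given by explicit formulas with finitely many constants, which can be taken algebraic. Move each point by at most $\varepsilon$ to a rational position. The instance can then be written down in time $2^{o(m)}$.

On a yes-instance, Lemma 7.3 shows that a $(1+\varepsilon,\lambda)$-approximation returns a $\lambda$-fair clustering of radius at most $(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon$. On a no-instance, Lemma 7.4 shows that no such clustering exists. The approximation therefore decides Vertex Cover.

For part 1, fix $\varepsilon$ and let $m$ grow. The total time is $2^{O(\gamma m)+o(m)}$, which contradicts Property 2 when $\gamma$ is small. For part 2, take $\varepsilon=\Theta(m^{-2/d^2})$ in the permitted range. The total time is then $2^{o(m)}$. ∎

## 8 Conclusion

Under ETH, group fairness forces a polynomial dependence on $1/\varepsilon$ into the subexponential exponent for Euclidean $k$-center, even when the fairness bounds are relaxed by an arbitrary constant. In the plane, the optimal exponent is $\tilde\Theta(\sqrt{k/\varepsilon})$.

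Two questions remain open. The first is to close the gap for $d\ge3$. An analogue of Lemma 4.3 with $\tilde O(\eta^{-d/2})$ records would suffice. The second concerns the smallest number of colors. Our reduction uses a large constant number of them, and we do not know whether two colors allow a faster algorithm.
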